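\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\SU}{\mathrm{SU}}
\newcommand{\su}{\mathfrak{su}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{\LARGE \bf
A One-Period Estimate for Lyapunov Motion Planning of \\
Controllable Driftless Systems on $\SU(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Silveira, Pereira da Silva and Rouchon showed that a right-invariant
driftless system on $\SU(n)$ can be steered asymptotically to any
periodic trajectory along which its linearization generates $\su(n)$.
They use a fidelity feedback and finitely many left-translations of
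the tracking error. We give a short, self-contained proof with the
same feedback and the same fidelity threshold. One elementary
inequality, adapted from the theory of persistent excitation, replaces
Barbalat's lemma and the invariance principle, and also shows that the
convergence is exponential. The controls of the original algorithm may
jump at the translations. We make them smooth by letting the gains
vanish at those instants.
\end{abstract}

\section{INTRODUCTION}

Let $n \geq 2$ and $H=\{H_1,\dots,H_m\} \subset \su(n)$. This paper
concerns the control system
\begin{equation}\label{sys}
    \dot{X}=\sum_{k=1}^{m}u_k H_k X, \qquad X(0)=I,
\end{equation}
with real controls $u_k$. Its state evolves in $\SU(n) \subset M^n$,
where $M^n$ denotes the complex $n \times n$ matrices with the norm
$\|Y\|^2=\tr(Y^\dag Y)$. For a \emph{goal state}
$X_\infty \in \SU(n)$ and a period $T>0$, the \emph{periodic motion
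planning problem} of \cite{SPR09} asks for a smooth $T$-periodic
\emph{reference trajectory} $X_r$ with $X_r(0)=X_\infty$, and for
continuous open-loop controls under which
\begin{equation}\label{goal}
    \lim_{t \to \infty} [X(t)-X_r(t)]=0.
\end{equation}

Silveira, Pereira da Silva and Rouchon \cite[Theorem~2]{SPR09} solved
this problem for regular systems (Definition~\ref{reg} below). They
apply a damping feedback of Jurdjevic--Quinn type \cite{JQ78} that
increases the fidelity $V=\Re \tr$ of the tracking error. The feedback
succeeds when $V$ starts above a threshold $\delta$, and an algorithm
reduces the general case to this one. Our main result,
Theorem~\ref{main}, recovers their theorem by a shorter argument. The
idea is to freeze the error for one period. If $V$ gains little during
that period, then the error has hardly moved, so the feedback is also
small on average at the frozen error. Over a period the control
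directions span $\su(n)$, and hence the gradient of $V$ is small at
the frozen error. Thus $V$ increases to a critical value, and the only
critical value above $\delta$ is the maximum.

One assertion of \cite{SPR09} needs a correction. The controls produced
by its algorithm are stated there to be continuous, but
Section~\ref{ex} gives a regular system for which every run has a
jump. We prove that the unmodified algorithm achieves (\ref{goal})
with piecewise smooth controls. We also prove that it does so with
smooth controls if the gains are suitably turned off at the switching
times. The existence assertion of \cite{SPR09} therefore holds in full.

The proof in \cite{SPR09} uses an induction with one application of
Barbalat's lemma for each order of differentiation, two lemmas on
limit points, and two uniform continuity arguments. Ara\'ujo
\cite{Ara19} obtains a local result on compact semisimple groups, for
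another Lyapunov function. He applies Barbalat's lemma once, after
bounding the derivative of the feedback, and then uses similar lemmas
on limit points. In \cite{SPR14} the problem is solved on
$\mathrm{U}(n)$ with a third Lyapunov function by invoking the
periodic LaSalle theorem, and an exponential rate is established
separately. The proof below never differentiates the feedback along
the closed loop and needs no invariance of limit sets. Its analytic
tools are the Cauchy--Schwarz inequality and one convergent
subsequence.

Several ingredients are borrowed. The feedback, the threshold, the
algorithm and the eigenvalue computations come from \cite{SPR09}.
Comparison with a frozen state is a classical device for linear
gradient flows under persistent excitation; see \cite{SM76},
\cite{And77} and the account in \cite{CMP20}. Condition (\ref{span})
is that of \cite[Definition~4.1]{Ara19}. A square root of the goal and
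a switch at a multiple of $T$ appear in \cite[Theorem~4]{SPR14}, and
windowed gains in \cite[Section~2.6]{PR24}. Our contribution is to
observe that the frozen-state estimate holds for the nonlinear closed
loop on all of $\SU(n)$, and that it is the only estimate required.

Section~\ref{mr} derives Theorem~\ref{main} from a convergence result,
Theorem~\ref{conv}, which is proved in the Appendix.
Section~\ref{ex} contains two examples. Neither the examples nor
Remarks~\ref{ctrl} and~\ref{rate} are needed for the two theorems.

\section{MAIN RESULT}\label{mr}

Given smooth $T$-periodic controls $u_k^T$, put
$A=\sum_k u_k^T H_k$ and let $X_r^T$ solve the \emph{reference system}
$\dot{X}_r^T=AX_r^T$, $X_r^T(0)=I$. Set $B_k^0=H_kX_r^T$ and
$B_k^{j+1}=\dot{B}_k^j-AB_k^j$. All spans are real.

\begin{definition}\label{reg}
Following \cite{SPR09}, we call (\ref{sys}) \emph{regular} if, for
each $T>0$, the $u_k^T$ can be chosen so that $X_r^T$ is $T$-periodic
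and the matrices $B_k^j(0)$, $1 \leq k \leq m$, $j \geq 0$, span
$\su(n)$.
\end{definition}

Fix $T$, such controls $u_k^T$, and $X_\infty \in \SU(n)$. Define the
smooth $T$-periodic maps
\begin{equation*}
    X_r=X_r^TX_\infty, \qquad C_k=X_r^\dag H_kX_r \in \su(n).
\end{equation*}

\begin{remark}\label{spanrem}
The rank condition will be used only through its consequence
\begin{equation}\label{span}
    \spn\{C_k(t): 1 \leq k \leq m,\ 0<t<T\}=\su(n).
\end{equation}
To verify (\ref{span}), note that $C_k=X_r^\dag B_k^0X_\infty$ and
that $\dot{X}_r^\dag=-X_r^\dag A$ gives
$\frac{d}{dt}(X_r^\dag B_k^j)=X_r^\dag B_k^{j+1}$. The left side of
(\ref{span}) is a closed subspace, so it contains all the derivatives
$C_k^{(j)}(0)=X_\infty^\dag B_k^j(0)X_\infty$. These span $\su(n)$.
\end{remark}

\begin{remark}\label{ctrl}
For controllable systems, that is, when $\mathrm{Lie}(H)=\su(n)$,
regularity is deduced in \cite{SPR09} from Coron's Return Method
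\cite{Cor94}. A smooth periodic trajectory satisfying (\ref{span}) can
be obtained directly, by the usual orbit argument. Let $g$ range over
the group generated by the $e^{sH_k}$, $s \in \mathbb{R}$. The span of
the $g^\dag H_kg$ contains $H$. It is invariant under conjugation by
each $e^{sH_j}$, hence under brackets with each $H_j$, and so it equals
$\su(n)$. Finitely many $g$ suffice. A smooth pulse of area $s$ on the
$k$-th control alone multiplies the state on the left by $e^{sH_k}$.
Thus finitely many pulses with disjoint supports in $(0,T)$ take
$X_r^T$ through these $g$ and back to $I$.
\end{remark}

In terms of the tracking error $Z=X^\dag X_r$ and the shifted controls
$v_k=u_k^T-u_k$, system (\ref{sys}) becomes the left-invariant system
\begin{equation}\label{err}
    \dot{Z}=Z\sum_{k=1}^m v_kC_k(t), \qquad Z(0)=X_\infty.
\end{equation}
Since $\|X-X_r\|=\|Z-I\|$, property (\ref{goal}) means that
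$Z(t) \to I$. The real-linear function $V(Y)=\Re \tr Y$ on $M^n$
satisfies
\begin{equation}\label{dist}
    \|W-I\|^2=2\,(n-V(W)), \qquad W \in \SU(n).
\end{equation}

Let the \emph{gains} $f_k$ be nonzero real constants, as in
\cite{SPR09}, or more generally smooth $T$-periodic real functions
without zeros in $(0,T)$. The \emph{auxiliary system} is
\begin{equation}\label{aux}
\begin{gathered}
    \dot{W}=W\sum_{k=1}^m f_k(t)\,a_k(t,W)\,C_k(t),\\
    a_k(t,W)=f_k(t)\,V(WC_k(t)).
\end{gathered}
\end{equation}
Its vector field is smooth and tangent to the compact group $\SU(n)$,
so solutions in $\SU(n)$ are smooth and exist for all time. Write
$a=(a_1,\dots,a_m)$ and let $|a|$ be its Euclidean norm. Applying $V$
to (\ref{aux}) gives
\begin{equation}\label{diss}
    \frac{d}{dt}V(W(t))=|a(t,W(t))|^2.
\end{equation}

For constant gains, the next result is \cite[Theorem~1]{SPR09}. Our
proof is in the Appendix.

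\begin{theorem}\label{conv}
Let $G$ be the set of all sums $\sum_{i=1}^n \Re(\lambda_i)$, where
$\lambda_1,\dots,\lambda_n$ are complex numbers of modulus $1$ with
product $1$ and equal imaginary parts. Then $G$ is finite,
$\max G=n$, and $\delta=\max(G \setminus \{n\})$ is well defined. If
(\ref{span}) holds, every solution $W$ of (\ref{aux}) in $\SU(n)$ with
$V(W(t_0))>\delta$ for some $t_0$ tends to $I$ as $t \to \infty$.
\end{theorem}

To treat an arbitrary goal, diagonalize it to write $X_\infty=e^L$ with
$L \in \su(n)$. Since $V(e^{L/N}) \to n$, every sufficiently large
integer $N$ is admissible in the procedure below. For constant gains
this procedure is exactly \cite[Algorithm~1]{SPR09}, whose intermediate
points $\overline{Z}_\ell$ are the powers $R^{N-\ell}$.

\begin{algorithm}\label{alg}
Take $N \geq 1$ such that $R=e^{L/N}$ satisfies $V(R)>\delta$. Put
$T_1=0$, and let $W_1$ solve (\ref{aux}) with $W_1(0)=R$. For
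$\ell=1,\dots,N-1$, pick $T_{\ell+1}>T_\ell$ with
\begin{equation}\label{switch}
    V(R\,W_\ell(T_{\ell+1}))>\delta,
\end{equation}
and let $W_{\ell+1}$ solve (\ref{aux}) with
\begin{equation}\label{reset}
    W_{\ell+1}(T_{\ell+1})=R\,W_\ell(T_{\ell+1}).
\end{equation}
Put $T_{N+1}=\infty$. For $1 \leq \ell \leq N$ and
$t \in [T_\ell,T_{\ell+1})$, set
\begin{equation*}
    Z(t)=R^{N-\ell}W_\ell(t), \quad v_k(t)=f_k(t)\,a_k(t,W_\ell(t)).
\end{equation*}
\end{algorithm}

Each $W_\ell$ starts in $\{V>\delta\}$, so $W_\ell(t) \to I$ by
Theorem~\ref{conv}. Hence $V(RW_\ell(t)) \to V(R)>\delta$, and
\emph{every} sufficiently large $T_{\ell+1}$ satisfies (\ref{switch}).
The curve $Z$ starts at $R^N=X_\infty$ and is continuous by
(\ref{reset}). It solves (\ref{err}) on each interval by
left-invariance. Finally, $Z=W_N$ on $[T_N,\infty)$, so (\ref{goal})
holds. If $V(X_\infty)>\delta$ we may take $N=1$. Then $Z=W_1$, and
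$v_k=f_k^2V(X^\dag H_kX_r)$ is smooth.

To obtain smooth controls for every $N$, let $\varphi$ be a
\emph{window}: a smooth $T$-periodic function that is positive on
$(0,T)$ and vanishes to infinite order at $0$. It may be taken equal
to $1$ outside an arbitrarily small periodic neighborhood of
$T\mathbb{Z}$. Run the algorithm with the gains $\varphi f_k$, and pick
each $T_{\ell+1}$ to be a large multiple of $T$. Each $v_k$ then
vanishes to infinite order on both sides of every switching time, and
so it is smooth. This proves the main result.

\begin{theorem}\label{main}
Let $X_\infty \in \SU(n)$, $T>0$ and nonzero real constants
$f_1,\dots,f_m$ be given. Suppose that (\ref{sys}) is regular, with
$u_k^T$ and $X_r^T$ as in Definition~\ref{reg}, or merely that $u_k^T$
and $X_r^T$ are smooth and $T$-periodic and (\ref{span}) holds. Then
(\ref{goal}) is achieved, for $X_r=X_r^TX_\infty$, by smooth open-loop
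controls on $\mathbb{R}_+$. Specifically:
\begin{itemize}
\item[(a)] If $V(X_\infty)>\delta$, the controls
\begin{equation*}
    u_k(t)=u_k^T(t)-f_k^2\,V(X^\dag(t)H_kX_r(t))
\end{equation*}
are smooth and achieve (\ref{goal}).
\item[(b)] For every $X_\infty$, Algorithm~\ref{alg} can be carried
out. Every run gives controls $u_k=u_k^T-v_k$ that achieve
(\ref{goal}) and are smooth apart from possible jumps at
$T_2,\dots,T_N$.
\item[(c)] With the gains $\varphi f_k$, where $\varphi$ is any window,
the switching times can be chosen among the multiples of $T$. The
resulting controls achieve (\ref{goal}) and are smooth on
$\mathbb{R}_+$.
\end{itemize}
\end{theorem}

\section{QUANTUM MECHANICAL EXAMPLES}\label{ex}

We first revisit the two-spin model of \cite{SPR09}. Here $n=4$, and
$H$ consists of the six matrices
\begin{equation*}
    H^R_{1j}=e_1e_j^\dag-e_je_1^\dag, \quad
    H^I_{1j}=\imath(e_1e_j^\dag+e_je_1^\dag),
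\end{equation*}
where $j=2,3,4$ and $e_1,\dots,e_4$ is the standard basis. In
\cite{SPR09} the rank condition is checked by computer for random
reference controls; explicit control laws were given later in
\cite{SPRexp}. Condition (\ref{span}) can be checked by hand. Apply
three successive smooth pulses of area $2\pi$, supported in $(0,T)$,
along $H^R_{12}$, $H^R_{13}$ and $H^R_{14}$. Each returns $X_r^T$ to
$I$. At any instant, the matrices $(X_r^T)^\dag H_kX_r^T$ span
\begin{equation*}
    \{yx^\dag-xy^\dag : x \in \mathbb{C}^4,\ y^\dag x=0\},
    \quad y=(X_r^T)^\dag e_1.
\end{equation*}
During the pulse along $H^R_{1j}$, the vector $y$ runs through the
circle $\cos\alpha\, e_1+\sin\alpha\, e_j$. The values
$y=e_1,\dots,e_4$ give all elements of $\su(4)$ with zero diagonal.
The choice $y=(e_1+e_j)/\sqrt{2}$, $x=\imath(e_1-e_j)/\sqrt{2}$ gives
$\imath(e_je_j^\dag-e_1e_1^\dag)$. Conjugating by $X_\infty$, we obtain
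(\ref{span}). By (\ref{crit}) below, $G=\{-4,0,4\}$ and $\delta=0$.
The C--NOT goal state of \cite{SPR09} has trace $2$, so
Theorem~\ref{main}(a) applies to it.

The second example shows that the jumps in Theorem~\ref{main}(b) can
be unavoidable. Take a fully actuated system with $n=20$ levels: $H$ is
a basis of $\su(20)$, $u_k^T=0$, $f_k=1$ and $X_\infty=-I$. The system
is regular and $C_k=H_k$. We claim that $a(t,\cdot)$ is injective on
$\{W \in \SU(20): V(W)>\delta\}$.

The scalar matrices in $\SU(20)$ show that $20\cos(\pi q/10) \in G$
for all integers $q$. In particular $\delta \geq 20\cos(\pi/10)>19$.
If $V(W)>\delta$, all eigenvalues of $W$ therefore have positive real
part. Thus $W=e^{\imath\Theta}$, where $\Theta$ is Hermitian with
spectrum in $(-\pi/2,\pi/2)$, and $\tr\Theta=2\pi q$ for an integer
$q$ with $|q|<5$. Concavity of the cosine gives
$\delta<V(W) \leq 20\cos(\pi q/10)$, which forces $q=0$. The numbers
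$a_k(t,W)=\tr(\imath H_k\sin\Theta)$ determine $\sin\Theta$ up to
adding a real multiple of $I$. Since $\arcsin$ is strictly increasing,
the condition $\tr\Theta=0$ fixes that multiple. This proves the claim.

Every run of Algorithm~\ref{alg} has $N \geq 2$ and $R \neq I$, because
$R^N=-I$ and $V(-I)<\delta$. So $W_1(T_2)$ and $RW_1(T_2)$ are distinct
points of $\{V>\delta\}$. Hence $(v_1,\dots,v_m)$ jumps at $T_2$,
whatever the choice of $L$, $N$ and the switching times.

\section{CONCLUDING REMARKS}

The argument separates the two hypotheses on the reference trajectory.
Periodicity gives the estimate (\ref{key}), which needs no rank
condition. The rank condition enters only through a linear statement
about one fixed matrix, Lemma~\ref{zero}. This is why the derivatives
in Definition~\ref{reg} never have to be followed along the
closed-loop motion.

\section*{APPENDIX}

We measure the feedback at a frozen matrix $Y \in M^n$ by
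\begin{equation*}
    p(Y)=\int_0^T |a(s,Y)|\,ds.
\end{equation*}
Since $a(s,\cdot)$ is real-linear, $p$ is a seminorm on the real vector
space $M^n$, and in particular it is continuous. Put
\begin{equation*}
    h^2=\max_s \sum_{k=1}^m f_k(s)^2\|H_k\|^2, \quad K=T(1+h^2T)^2,
\end{equation*}
with $h \geq 0$.

\begin{lemma}\label{est}
Every solution $W$ of (\ref{aux}) in $\SU(n)$ satisfies, for all $t$,
\begin{equation}\label{key}
    p(W(t))^2 \leq K\,[V(W(t+T))-V(W(t))].
\end{equation}
\end{lemma}

\begin{proof}
Unitary factors preserve the norm, so the Cauchy--Schwarz inequality
gives $|a(s,Y)| \leq h\|Y\|$ and $\|\dot{W}(s)\| \leq h|a(s,W(s))|$.
Let
\begin{equation*}
    J=\int_t^{t+T}|a(s,W(s))|\,ds.
\end{equation*}
For $s \in [t,t+T]$ we have $\|W(s)-W(t)\| \leq hJ$, and therefore
\begin{equation*}
    |a(s,W(t))| \leq |a(s,W(s))|+h^2J.
\end{equation*}
Integrating in $s$ over this full period yields
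$p(W(t)) \leq (1+h^2T)J$. By the Cauchy--Schwarz inequality and
(\ref{diss}), $J^2 \leq T\,[V(W(t+T))-V(W(t))]$.
\end{proof}

\begin{lemma}\label{zero}
Assume (\ref{span}). If $p(Y)=0$, then $V(YS)=0$ for all
$S \in \su(n)$. If moreover $Y \in \SU(n)$, then $V(Y) \in G$.
\end{lemma}

\begin{proof}
The integrand of $p(Y)$ is continuous and the gains have no zeros in
$(0,T)$, so $V(YC_k(s))=0$ on $(0,T)$ for all $k$. The first assertion
follows from (\ref{span}). For the second, take an orthonormal
eigenbasis $y_1,\dots,y_n$ of $Y$, with eigenvalues
$\lambda_1,\dots,\lambda_n$. The choice
$S=\imath(y_iy_i^\dag-y_jy_j^\dag)$ gives
$\Im(\lambda_i)=\Im(\lambda_j)$.
\end{proof}

We can now prove Theorem~\ref{conv}.

\begin{proof}
In the definition of $G$, each $\lambda_i$ equals $\lambda_1$ or
$-\overline{\lambda}_1$. If $q$ of them differ from $\lambda_1$ and
$d=n-2q$, then
\begin{equation}\label{crit}
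    \sum_{i=1}^n \Re(\lambda_i)=d\,\Re(\lambda_1), \qquad
    (-1)^q\lambda_1^d=1.
\end{equation}
Either $d=0$ and the sum vanishes, or $0<|d| \leq n$ and
$\lambda_1^{2d}=1$. So $G$ is finite. The tuples $(1,\dots,1)$ and
$(-1,-1,1,\dots,1)$ show that $\max G=n$ and $n-4 \in G$, so $\delta$
is well defined.

Suppose that $V(W(t_0))>\delta$. By (\ref{diss}), $V(W(t))$ is
nondecreasing, with a limit $\gamma \in (\delta,n]$. Hence
$p(W(t)) \to 0$ by Lemma~\ref{est}. By compactness,
$W(t_j) \to Y \in \SU(n)$ along some sequence $t_j \to \infty$. Then
$p(Y)=0$, so $\gamma=V(Y) \in G$ by Lemma~\ref{zero}. As
$\gamma>\delta$, we get $\gamma=n$, and (\ref{dist}) gives
$W(t) \to I$.
\end{proof}

\begin{remark}\label{rate}
The convergence in both theorems is exponential. Indeed, $p(I)=0$, and
$p$ is a norm on $\su(n)$ by Lemma~\ref{zero} with $S=Y^\dag$. Writing
$W=e^S=I+S+O(\|S\|^2)$ with $S \in \su(n)$, we find $c>0$ such that
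$p(W) \geq c\|W-I\|$ for all $W \in \SU(n)$ near $I$. For large $t$,
(\ref{key}) and (\ref{dist}) then give
\begin{equation*}
    \|W(t+T)-I\|^2 \leq (1-2c^2/K)\,\|W(t)-I\|^2.
\end{equation*}
\end{remark}

\end{document}
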